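# High-Accuracy Multi-Dimensional Scaling in Quadratic Time Needs Almost Quadratic Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Multi-dimensional scaling* (MDS) represents $n$ objects by points in a low-dimensional space, given their pairwise dissimilarities. When the dissimilarities come from an oracle, one can evaluate each of them once and store them all, or save space by evaluating them repeatedly. We prove that at high accuracy this trade cannot be avoided. Every bounded-error randomized algorithm that solves classical MDS, or least-squares MDS in a fixed dimension $d\ge2$, with relative error $n^{-150}$ and at most $kn^2$ evaluations needs $n^2/(\log n)^{O(k^2)}$ bits of memory. In particular, with linear space, or with $n^{2-\eta}$ bits for a fixed $\eta>0$, it needs $\Omega(n^2\sqrt{\log n/\log\log n})$ evaluations. The algorithm may choose its evaluations adaptively, all other computation is free, and the hard inputs have $O(\log n)$ bits per dissimilarity. The same bounds hold for deciding whether a symmetric matrix is positive definite, even with an inverse polynomial margin.

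## 1 Introduction

Consider $n$ objects and an oracle that returns the dissimilarity $\delta_{i,j}=\delta_{j,i}$ of any pair. There are two standard ways of turning this information into points $p_1,\dots,p_n\in\mathbb R^d$ [11]. *Classical MDS* reads the coordinates off the leading eigenvectors of
$$G=-\tfrac12\,J\,(\delta_{i,j}^2)\,J,\qquad J=I-\tfrac1n\mathbf 1\mathbf 1^T .$$
*Least-squares MDS* minimizes
$$E=\sum_{i<j}\big(|p_i-p_j|-\delta_{i,j}\big)^2 .$$

The output has linear size, yet the usual implementations store a matrix of quadratic size. Asano et al. [4] identified this as the obstacle to embedding large data sets and gave an algorithm that uses linear space. It evaluates dissimilarities many times and gives up some accuracy. In their experiments the running time depends strongly on the cost of an evaluation.

This raises the question whether some price has to be paid. Could a better algorithm compute an accurate embedding in linear space from $O(n^2)$ evaluations? The oracle makes this hard to rule out, since an algorithm can visit the pairs in any order and let the order depend on the values it has seen. We show that the answer is no.

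### Contribution

We use the general branching program model. An algorithm with $T$ evaluations and $S\ge1$ bits of memory runs for $T$ steps and has a state in $\{0,1\}^S$. In each step it reads one entry of the input, chosen as a function of the step number and the state. The next state is an arbitrary function of these and of the value read. The output is a function of the final state. A randomized algorithm is a probability distribution over such algorithms, and it must succeed with probability at least $2/3$ on every valid input. Lower bounds in this model apply to random access machines with read-only input. If the coordinates are instead written to a separate device, with $O(\log n)$ bits each, add $O(n\log n)$ to $S$.

We consider two tasks, with $\varepsilon=n^{-150}$.

* **Classical MDS.** Given Euclidean dissimilarities, find a first coordinate $x\neq0$ with $x^TGx\ge(1-\varepsilon)\lambda_{\max}(G)|x|^2$.
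* **Least-squares MDS.** Given arbitrary positive dissimilarities and a fixed $d\ge2$, find points whose error $E$ is at most $1+\varepsilon$ times the minimum.

For both tasks we prove that there is a constant $C$ such that, for all large $n$ and all $k\ge1$,
$$T\le kn^2\quad\Longrightarrow\quad S\ge \frac{n^2}{(\log n)^{Ck^2}}. \tag{1}$$
Thus, among algorithms that make $O(n^2)$ evaluations, storing the whole matrix is optimal up to a polylogarithmic factor. Algorithms with $S\le n^{2-\eta}$ need $\Omega(n^2\sqrt{\log n/\log\log n})$ evaluations. Both results follow from the same tradeoff for testing positive definiteness. To our knowledge, no lower bound superlinear in the input size was known for these problems under unrestricted access with enough memory to hold the output.

The proof has three steps. First, we show that the smallest eigenvalue of a matrix of order $m$, up to logarithmic factors, can detect whether two sign vectors of length nearly $m^2$ are almost orthogonal. Second, we hide the two private parts of this matrix in a much larger noisy matrix. The hidden parts determine the smallest eigenvalue, but they are masked as long as a suitable small set of entries remains unread. Third, we show that a fast algorithm with little memory behaves like two players, each of whom leaves such a set unread.

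The bounds concern inverse polynomial accuracy and assume no gap between eigenvalues. We have not optimized the exponent $150$.

### Organization

Section 2 reviews related work. Section 3 reduces an inner product problem to an eigenvalue problem. Section 4 proves the tradeoff for testing definiteness, and Section 5 transfers it to MDS. Section 6 lists open problems.

## 2 Related Work

### 2.1 Algorithms for MDS

A product of $G$ with a vector costs one scan of the dissimilarities and linear space. The Lanczos method with a random start reaches relative error $\varepsilon$ after $O(\varepsilon^{-1/2}\log n)$ such products [13]. For least-squares MDS, Anderson, Bakshi and Hopkins [3] give an additive approximation scheme. That problem is NP-hard (see [3]), but this says nothing about the number of evaluations when other computation is free.

### 2.2 Lower Bounds under Restricted Access

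Braverman et al. [8] show that approximating the largest eigenvalue to inverse polynomial accuracy takes a linear number of matrix-vector products. Dagan, Kur and Shamir [12] show that finding an approximate null vector in one pass takes quadratic memory. Boutsidis, Woodruff and Zhong [7] obtain communication lower bounds for principal components from the gap Hamming problem [9, 17]. Tight communication bounds for rank are known over finite fields [18]. Each of these results fixes the way in which the matrix is accessed or divided among players.

### 2.3 Lower Bounds under Random Access

Abrahamson [1] proved time-space tradeoffs for matrix multiplication and inversion. His method needs an output that is larger than the memory, so it does not apply here.

For decision problems with $N$ inputs, superlinear bounds are due to Beame, Jayram and Saks [5] over large alphabets, and to Ajtai [2] for Boolean inputs. Beame, Saks, Sun and Vee [6] extended them to randomized algorithms. For $S=N^{1-\eta}$ they prove $T=\Omega(N\sqrt{\log N/\log\log N})$ for element distinctness and for Boolean quadratic forms, and $T=\Omega(N\log N)$ for some problems over larger alphabets. Our bound has the first of these forms, with $N=\Theta(n^2)$.

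The random colouring of time segments in Section 4.3, and the choice of a colouring probability at which one multiplicity dominates, are adapted from [2, 6]. The masking in Section 4.1 is a real-valued form of coset coding [16].

## 3 From Inner Products to the Smallest Eigenvalue

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean or Frobenius norm. For a linear map $K$, let $\sigma(K)=\min_{|z|=1}|Kz|$. The parameters $m$ and $n$ are sufficiently large throughout. We use two standard estimates. A standard Gaussian matrix with at most $m$ rows and columns has norm at most $3\sqrt m$ with probability $1-o(1)$. The unit sphere of a $D$-dimensional space has a $\zeta$-net of size at most $(1+2/\zeta)^D$.

### 3.1 Two known results

Call a pair $x,y\in\{-1,1\}^t$ *near* if $|\langle x,y\rangle|\le\sqrt t/8$, and *far* if $|\langle x,y\rangle|>\sqrt t/4$. By the central limit theorem, a uniformly random pair is near with probability at least $0.09$ for large $t$.

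**Fact 3.1 (Sherstov [17])** *There is a constant $0<c_0<1$ such that the following holds for large $t$. If $A,B\subseteq\{-1,1\}^t$ both have size at least $2^{(1-c_0)t}$, then at least a fraction $c_0$ of the pairs in $A\times B$ are far.*

A *GOE matrix* is a symmetric $m\times m$ matrix with independent centred Gaussian entries, of variance $1/m$ above the diagonal and $2/m$ on it. Its norm is at most $3$ with probability $1-o(1)$. Its bulk eigenvalues satisfy a central limit theorem at scale $\sqrt{\ln m}/m$, of which we need only the following consequence. Put $p=\lfloor m/4\rfloor$.

**Fact 3.2 (O'Rourke [15])** *There are numbers $\gamma_m$, converging to a limit in $(0,2)$, such that the $p$-th largest eigenvalue of a GOE matrix is within $(\ln m)/m$ of $\gamma_m$ with probability $1-o(1)$.*

### 3.2 Counting positive eigenvalues

Fact 3.2 describes an eigenvalue in the interior of the spectrum. We convert a question about such an eigenvalue into a question about a smallest singular value, using a product in the style of Newman's rational approximation [14].

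Let $a_1,\dots,a_L$ list every power of two in $[m^{-3},8]$, each repeated $\lceil10\ln m\rceil$ times. Then $L=O(\ln^2m)$. Let $g\in\mathbb R^L$ have entries $g_i=\sqrt{2a_i}$. Let $D$ be the lower triangular matrix with
$$D+D^T=gg^T .$$
Its diagonal entries are the $a_i$, and $\|D\|\le|g|^2=O(\ln m)$.

Let $\Gamma$ be a $(p-1)\times m$ standard Gaussian matrix. For a symmetric $m\times m$ matrix $M$, define a linear map on $m\times L$ matrices by
$$K_M(X)=\big(MX-XD^T,\ \Gamma Xg\big).$$

**Lemma 3.3** *Suppose that every eigenvalue of $M$ has absolute value in $[m^{-3},8]$.*

*(a) If $M$ has at least $p$ positive eigenvalues, then $\sigma(K_M)\le m^{-9}$.*

*(b) Otherwise $\sigma(K_M)\ge m^{-7}$ with probability $1-o(1)$ over $\Gamma$.*

**Proof:** Let $u_i$ be orthonormal eigenvectors of $M$, with eigenvalues $\lambda_i$. Write $X=\sum_iu_iz_i^T$, and put $e_i=(\lambda_iI-D)z_i$ and $\xi_i=g^Tz_i$. Then
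$$|X|^2=\sum_i|z_i|^2,\qquad |K_M(X)|^2=\sum_i|e_i|^2+\Big|\sum_i\xi_i\Gamma u_i\Big|^2 .$$

(a) For a positive eigenvalue $\lambda$, let $z(\lambda)=(\lambda I+D^T)^{-1}g$. Since $\lambda I-D=\lambda I+D^T-gg^T$, we have $(\lambda I-D)z(\lambda)=f(\lambda)g$, where
$$f(\lambda)=1-g^T(\lambda I+D^T)^{-1}g=\frac{\det(\lambda I-D)}{\det(\lambda I+D^T)}=\prod_{i}\frac{\lambda-a_i}{\lambda+a_i}.$$
Every factor has absolute value at most $1$. Some $a_i$ lies in $[\lambda,2\lambda]$, and each of its copies contributes at most $1/3$. Hence $|f(\lambda)|\le m^{-10}$. Also $|g|\le(8+\|D\|)|z(\lambda)|\le m|z(\lambda)|$, so
$$|(\lambda I-D)z(\lambda)|\le m^{-9}|z(\lambda)| .$$
The matrices $u_iz(\lambda_i)^T$ with $\lambda_i>0$ span a space of dimension at least $p$. It contains some $X\ne0$ that satisfies the $p-1$ equations $\Gamma Xg=0$. For this $X$ we have $|K_M(X)|\le m^{-9}|X|$.

(b) Let $\Gamma_+$ have the columns $\Gamma u_i$ with $\lambda_i>0$. It is a standard Gaussian matrix with no more columns than rows. The distance of a column from the span of the others is the norm of a standard Gaussian vector of dimension at least one. So with probability $1-o(1)$ all these distances are at least $m^{-2}$, which gives $\sigma(\Gamma_+)\ge m^{-5/2}$. We may also assume $\|\Gamma\|\le3\sqrt m$.

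Suppose $|K_M(X)|\le1$. From $2z_i^TDz_i=\xi_i^2$ we get
$$|e_i|^2\ge\lambda_i^2|z_i|^2-\lambda_i\xi_i^2 . \tag{2}$$
Split $\xi$ into $\xi_+$ and $\xi_-$ according to the sign of $\lambda_i$. For $\lambda_i<0$, (2) gives $|\lambda_i|\xi_i^2\le|e_i|^2$, so $|\xi_-|\le m^{3/2}$. Therefore
$$|\xi_+|\le m^{5/2}\big(1+3\sqrt m\,|\xi_-|\big)\le4m^{9/2}.$$
Using (2) again, $|X|^2\le m^6+m^3|\xi_+|^2\le17m^{12}\le m^{14}$. □

### 3.3 Separating the two vectors

**Lemma 3.4** *Let $t=\lfloor m^2/\ln^4m\rfloor$. There is an integer $\mu=O(m\ln^2m)$ and a random pair of maps $Y_A,Y_B$, from $\{-1,1\}^t$ to symmetric $\mu\times\mu$ matrices of norm at most $2$, with the following property. Put*
$$Y=\begin{pmatrix}Y_A(x)+I&-I\\-I&Y_B(y)+I\end{pmatrix}.$$
*For each near pair, $\lambda_{\min}(Y)\ge m^{-17}$ with probability $1-o(1)$. For each far pair, $\lambda_{\min}(Y)\le m^{-20}$ with probability $1-o(1)$.*

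**Proof:** Take independent GOE matrices $G_1,\dots,G_t$, and let $A_x=(2t)^{-1/2}\sum_ix_iG_i$. With $\rho=\langle x,y\rangle/t$, the matrix $A_x\pm A_y$ is distributed as $\sqrt{1\pm\rho}$ times a GOE matrix.

Let $\rho_0=1/(8\sqrt t)\ge(\ln^2m)/(8m)$. The interval
$$\Big[\sqrt{1+\rho_0}\,\Big(\gamma_m+\frac{\ln m}m\Big),\ \sqrt{1+2\rho_0}\,\Big(\gamma_m-\frac{\ln m}m\Big)\Big]$$
has length at least $1/m$. Choose $\theta$ uniformly in it, and put $M_\pm=A_x\pm A_y-\theta I$. The probability that $\theta$ is within $m^{-3}$ of an eigenvalue of $A_x\pm A_y$ is $O(1/m)$. So with probability $1-o(1)$ both $M_\pm$ satisfy the hypothesis of Lemma 3.3. By Fact 3.2, again with probability $1-o(1)$, neither of them has $p$ positive eigenvalues if the pair is near, and one of them does if the pair is far.

Let $K'(X)=(A_yX,0)$, and define
$$K_A=\tfrac1m\big(K_{A_x-\theta I}\oplus K_{A_x-\theta I}\big),\qquad K_B=\tfrac1m\big(K'\oplus(-K')\big).$$
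Here $K_A$ depends only on $x$ and $K_B$ only on $y$, apart from the random choices. Replace either map by zero if its norm exceeds $1$, which happens with probability $o(1)$. Otherwise $K_A+K_B=\frac1m(K_{M_+}\oplus K_{M_-})$. By Lemma 3.3, with probability $1-o(1)$, $\sigma(K_A+K_B)$ is at least $m^{-8}$ for a near pair and at most $m^{-10}$ for a far pair.

Let $Y_A(x)$ and $Y_B(y)$ be the matrices of the quadratic forms $|v-K_Az|^2$ and $|v+K_Bz|^2$ in the variables $(z,v)$. They have order $\mu=O(mL)$ and norm at most $2$. The quadratic form of $Y$ is
$$\Phi=|v-K_Az|^2+|v'+K_Bz'|^2+|z-z'|^2+|v-v'|^2 .$$
Taking $z'=z$ and $v=v'=K_Az$ shows that $\lambda_{\min}(Y)\le\sigma(K_A+K_B)^2$, which settles the far case.

In general $|(K_A+K_B)z|\le4\sqrt\Phi$, by the triangle inequality. In the near case this gives $|z|\le4m^8\sqrt\Phi$. Each of $z',v,v'$ has norm at most $|z|+2\sqrt\Phi\le5m^8\sqrt\Phi$. Hence $\lambda_{\min}(Y)\ge m^{-16}/100\ge m^{-17}$. □

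## 4 Testing Definiteness with Random Access

The input of the problem DEFINITENESS is a symmetric $2n\times2n$ matrix $H$ whose entries are integer multiples of $n^{-80}$. It is promised that $\|H\|\le1$ and $|\lambda_{\min}(H)|\ge n^{-72}$. The output is the sign of $\lambda_{\min}(H)$.

### 4.1 Hiding a small matrix in a large one

A *position* of a symmetric $n\times n$ matrix is a pair $i\le j$. There are $N=n(n+1)/2$ positions. Assume $\mu\le n/4$.

**Lemma 4.1** *There is an $n\times\mu$ matrix $Q$ with orthonormal columns such that, for every symmetric $Y$ with $|Y|=1$, at most $4\mu n$ entries of $QYQ^T$ have absolute value less than $n^{-9}$.*

**Proof:** Let $U$ be an $n\times\mu$ standard Gaussian matrix. For a fixed unit vector $v$, the probability that $2\mu$ coordinates of $Uv$ have absolute value at most $2n^{-3}$ is at most $(2n^{-2})^{2\mu}$. A net of mesh $n^{-7/2}/3$ has at most $(7n^{7/2})^\mu$ points. So there is a $U$ with $\|U\|\le3\sqrt n$ for which this happens at no point of the net. Then for every unit $v$, fewer than $2\mu$ coordinates of $Uv$ have absolute value at most $n^{-3}$.

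Let $Q$ be an orthonormal basis of the range of $U$. Every vector $z$ in this range has all but $2\mu$ coordinates of absolute value at least $n^{-4}|z|$.

The matrix $QYQ^T$ has Frobenius norm $1$, and its rows and columns lie in the range. Some column has norm at least $n^{-1/2}$. Hence all but $2\mu$ rows have norm at least $n^{-9/2}$. In each such row, all but $2\mu$ entries have absolute value at least $n^{-17/2}$. □

Fix $Q$. A set $W$ of positions is *spanning* if, for every symmetric $\mu\times\mu$ matrix $Y$, there is a symmetric $B$ that vanishes at all positions outside $W$ and satisfies
$$Q^TBQ=Y,\qquad |B|\le2n^9|Y| .$$
Put $w=\lceil20\mu^2\ln n\rceil$.

**Lemma 4.2** *In any set of at least $\max(w,8\mu n)$ positions, a uniformly random subset $W$ of size $w$ is spanning with probability $1-o(1)$.*

**Proof:** Fix $Y$ with $|Y|=1$. By Lemma 4.1, the probability that all entries of $QYQ^T$ on $W$ have absolute value less than $n^{-9}$ is at most $2^{-w}\le n^{-13\mu^2}$. A net of mesh $n^{-9}/2$ has at most $n^{10\mu^2}$ points. So with probability $1-o(1)$, the restriction of $QYQ^T$ to $W$ has norm at least $n^{-9}|Y|/2$ for every $Y$. This restriction map is the adjoint of $B\mapsto Q^TBQ$ on the symmetric matrices supported on $W$. The claim follows. □

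Let $R$ be a standard Gaussian element, with respect to the Frobenius norm, of the space of symmetric matrices with $Q^TRQ=0$. By Markov's inequality, $|R|\le n^2$ with probability $1-o(1)$.

**Lemma 4.3** *Let $Y$ be symmetric with $\|Y\|\le2$, and put $Z=R+n^{-13}QYQ^T$. Let $W$ be spanning, and let $\mathcal E$ be a measurable set of matrices whose membership does not depend on the entries in $W$. Then*
$$\Pr[Z\in\mathcal E,\ |R|\le n^2]\le2\Pr[R\in\mathcal E].$$

**Proof:** Take $B$ as in the definition of a spanning set, and put $V=n^{-13}(QYQ^T-B)$. Then $Q^TVQ=0$, and $Z$ agrees with $R+V$ outside $W$. Since $|Y|\le n$, we have $|V|\le3n^{-3}$. When $|R|\le n^2$, the Gaussian density at $R$ is $\exp(\langle R,V\rangle+|V|^2/2)\le2$ times the density at $R+V$. Now change variables. □

### 4.2 The hard input

Let $\beta=c_0/300$. Suppose that an algorithm solves DEFINITENESS with error probability at most $\beta$, using $kN$ reads and $S$ bits, where $k\ge1$ is an integer. Define
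$$\Lambda=\ln^{24}n,\qquad s_0=\lceil8k/\beta\rceil,\qquad \alpha=\frac{\Lambda^{-2k(s_0+1)}}{4k+2}=(\ln n)^{-O(k^2)} .$$
We assume $S\le\alpha^4n^2$ and derive a contradiction. The assumption implies $n^{-1/2}\le\alpha\le\ln^{-48}n$ and $k^2\le\ln n$. All asymptotic estimates below are uniform in $k$.

Put
$$m=\Big\lfloor\frac{\alpha n}{\ln^4n}\Big\rfloor,\qquad r=\Big\lceil\frac{k^2\Lambda}{\alpha}\Big\rceil,\qquad h=\Big\lfloor\frac w{\sqrt\Lambda}\Big\rfloor,$$
and take $t$ and $\mu$ from Lemma 3.4. Then $\ln m=\Theta(\ln n)$, $t=\Theta(\alpha^2n^2/\ln^{12}n)$ and $w=O(m^2\ln^5n)$. Consequently
$$\max(w,8\mu n)\le\alpha N/2,\qquad r\le N,\qquad rS=o(t),\qquad h\ln n=o(t). \tag{3}$$

Choose $x,y\in\{-1,1\}^t$ independently and uniformly. With independent copies $R_A,R_B$ of $R$, let
$$Z_A=R_A+n^{-13}QY_A(x)Q^T,\qquad Z_B=R_B+n^{-13}QY_B(y)Q^T .$$
We call $Z_A$ and $Z_B$ *blocks* A and B, and we call their $2N$ positions *variables*. With $\bar Q=Q\oplus Q$ and $Y$ as in Lemma 3.4, put
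$$H_0=n^{40}(I-\bar Q\bar Q^T)+n^{-13}\bar QY\bar Q^T+(R_A\oplus R_B).$$
Let $\theta_0=n^{-13}m^{-17}\ge n^{-30}$. The input $H$ is $(H_0-\frac12\theta_0I)/(2n^{40})$, with every entry rounded to the nearest multiple of $n^{-80}$ in $[-1,1]$. Each entry of $H$ is a fixed function of at most one variable.

**Lemma 4.4** *For each near or far pair, with probability $1-o(1)$ the matrix $H$ satisfies the promise, and $\lambda_{\min}(H)$ is positive exactly when the pair is near.*

**Proof:** We may assume $|R_A|,|R_B|\le n^2$. Write $v=\bar Qv_1+v_2$ with $\bar Q^Tv_2=0$. The noise $R_A\oplus R_B$ contributes nothing to the quadratic form on the range of $\bar Q$. Its cross term has absolute value at most
$$2n^2|v_1||v_2|\le2n^{-36}|v_1|^2+\tfrac12n^{40}|v_2|^2 .$$
Therefore
$$n^{-13}\lambda_{\min}(Y)-2n^{-36}\le\lambda_{\min}(H_0)\le n^{-13}\lambda_{\min}(Y).$$
By Lemma 3.4, $\lambda_{\min}(H_0)\ge\frac34\theta_0$ for a near pair and $\lambda_{\min}(H_0)\le\frac14\theta_0$ for a far pair. After shifting and scaling, the smallest eigenvalue has the stated sign and absolute value at least $n^{-70}/8$, and the norm is at most $0.6$. Rounding moves the eigenvalues by at most $2n^{-79}$. □

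Say that the algorithm *errs* if it answers "negative" on a near pair or "positive" on a far pair. By averaging, we can fix its coins and the maps $Y_A,Y_B$ so that it errs with probability at most $2\beta$. From now on it is a deterministic algorithm that reads at most one variable per step, and $(x,Z_A)$ is independent of $(y,Z_B)$.

### 4.3 Segments and windows

Divide the steps into $r$ consecutive *segments* of length at most $\lceil kN/r\rceil$. The *multiplicity* of a variable is the number of segments that read it. It depends on the input.

Make the following random choices, independently of the input.

1. Choose $s$ uniformly from $\{2,\dots,s_0+1\}$, and put $q=\Lambda^{-s}$.
2. Colour each segment independently: A with probability $q$, B with probability $q$, and neutral otherwise.
3. Order the variables uniformly at random.

The *core* of block A consists of its variables that are read by no B-segment and no neutral segment. The *window* $W_A$ consists of the first $w$ variables of the core, or all of them if there are fewer. Let $W_A^{(j)}$ consist, in the same way, of the first $w$ variables of block A that are read by exactly $j$ A-segments and by no neutral segment. Define $W_B$ and $W_B^{(j)}$ symmetrically.

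The set $W_B$ is determined by the reads of the A-segments and the neutral segments. The next lemma says that it is also almost determined by the reads of the B-segments and the neutral segments.

Call the execution *regular* if each of the two windows $W$ has $w$ elements, is spanning, and satisfies $|W\setminus W^{(j)}|\le h$ for some $j\le2k$.

**Lemma 4.5** *For every input, the execution is regular with probability at least $1-\beta-o(1)$ over the three choices.*

**Proof:** Consider block B; the argument for block A is the same. Let $N_i$ be the number of its variables of multiplicity $i$. Let $j(q)$ be the smallest $i$ that maximizes $N_iq^i$.

At least half of the variables have multiplicity at most $2k$, so the maximum is at least $Nq^{2k}/(4k+2)$. For $q\le1/\Lambda$ this exceeds $Nq^{2k+1}$, and hence $j(q)\le2k$. Moreover $j(q)$ is nondecreasing in $q$. Thus the sequence $j(\Lambda^{-1}),j(\Lambda^{-2}),\dots$ changes at most $2k$ times. Except with probability $4k/s_0\le\beta/2$, we therefore have $j(q\Lambda)=j(q)=j(q/\Lambda)$.

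Fix such a $q$, and put $j=j(q)$ and $\kappa=N_jq^j\ge\alpha N$. Maximality at $q\Lambda$ and at $q/\Lambda$ gives
$$N_iq^i\le\kappa\,\Lambda^{-|i-j|}\quad\text{for all }i. \tag{4}$$

Let $C$ be the core. Let $\tilde C$ be the set of variables of the block that are read by exactly $j$ B-segments and by no neutral segment. Let $C^*=C\cap\tilde C$. Then $\mathbb E|C^*|=\kappa$. By (4),
$$\mathbb E|C\setminus C^*|\le\frac{4\kappa}\Lambda,\qquad
\mathbb E|\tilde C\setminus C^*|=\sum_{i\ge1}N_{j+i}\binom{j+i}{i}q^{j+i}\le\kappa\sum_{i\ge1}\Big(\frac{j+1}\Lambda\Big)^i .$$
So the symmetric difference $C\triangle\tilde C$ has expected size at most $10k\kappa/\Lambda$.

A variable of multiplicity $j$ shares a segment with at most $4k^2N/r$ variables. Variables that share no segment belong to $C^*$ independently. Hence $\operatorname{Var}|C^*|\le4k^2N\kappa/r$, and Chebyshev's inequality gives
$$\Pr\big[|C^*|<\kappa/2\big]\le\frac{16k^2}{r\alpha}\le\frac{16}\Lambda=o(1).$$

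Suppose $|C^*|\ge\kappa/2$. By (3) and Lemma 4.2, the window has $w$ elements and is spanning with probability $1-o(1)$ over the order.

Among the first $w$ elements of $C\cup\tilde C$, let $h'$ be the number that lie in $C\triangle\tilde C$. The remaining ones belong to both $W_B$ and $W_B^{(j)}$, so $|W_B\setminus W_B^{(j)}|\le h'$. Given the colours, $h'$ has expectation at most $2w|C\triangle\tilde C|/\kappa$. By Markov's inequality, the probability that $|C^*|\ge\kappa/2$ and $h'>w/\sqrt\Lambda$ is at most $20k/\sqrt\Lambda=o(1)$. Adding the failure probabilities of the two blocks proves the lemma. □

By averaging, fix the colouring and the order so that the execution is regular with probability at least $1-\beta-o(1)$ over the input.

### 4.4 The lower bound

Let $\pi$ be the sequence of states at the ends of the segments. It takes at most $2^{rS}$ values and determines the answer. The *view* $F$ consists of $\pi$, the two windows, and the values of all variables outside the windows.

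Given any candidate sequence $\pi$, each segment can be run on its own from the state that $\pi$ prescribes for its start. For a set $W$ of variables of block A, let $\mathcal E_A(\pi,W)$ be the following event:

* every B-segment and every neutral segment, run in this way, ends in the state prescribed by $\pi$; and
* the window of block A defined by their reads is $W$.

On this event these segments never read $W$. So the event does not depend on the variables in $W$. For fixed $\pi$, the events $\mathcal E_A(\pi,W)$ are disjoint for different $W$. Define $\mathcal E_B(\pi,W')$ symmetrically.

**Lemma 4.6** *Given the view, $x$ and $y$ are independent.*

**Proof:** The execution has states $\pi$ and windows $W,W'$ exactly when both $\mathcal E_A(\pi,W)$ and $\mathcal E_B(\pi,W')$ hold. Condition on the variables outside $W\cup W'$. The pairs $(x,Z_A|_W)$ and $(y,Z_B|_{W'})$ remain independent. The event $\mathcal E_B(\pi,W')$ now depends only on the first pair, and $\mathcal E_A(\pi,W)$ only on the second. Conditioning on both events preserves independence. □

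Let $\Delta=\lfloor c_0t/2\rfloor$. Call a string $x'$ *heavy* for a view $F$ if $\Pr[x=x'\mid F]>2^{\Delta-t}$. Every view has at most $2^{t-\Delta}$ heavy strings. Define heavy values of $y$ in the same way.

**Lemma 4.7** *The probability that $x$ is heavy for the actual view is at most $2\beta$. The same holds for $y$.*

**Proof:** Fix $\pi$ and a spanning set $W$ in block A. On the event $\mathcal E_A(\pi,W)$, the variables outside $W$ determine the reads of the B-segments and the neutral segments. They therefore determine all the sets $W_B^{(j)}$.

List all sets $W'$ of $w$ variables of block B such that $|W'\setminus W_B^{(j)}|\le h$ for some $j\le2k$. The list has length at most
$$\ell=(2k+1)(N+1)^{2h}.$$
Each $W'$ on the list, together with $\pi$, $W$ and the input values outside $W\cup W'$, forms a candidate view. Let $\mathcal H$ be the set of strings that are heavy for at least one of these views. Then $|\mathcal H|\le\ell\,2^{t-\Delta}$, and $\mathcal H$ does not depend on the variables in $W$. If the execution is regular, with states $\pi$ and $W_A=W$, then the actual view is one of the candidates.

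Let $\Pr_0$ denote probability when $Z_A$ is replaced by $R_A$. For each fixed string $x'$, apply Lemma 4.3 with $Y=Y_A(x')$ and with $Z_B$ held fixed. This gives
$$\Pr\big[\mathcal E_A(\pi,W),\ x\in\mathcal H,\ |R_A|\le n^2\big]
\le2^{-t}\sum_{x'}2\,{\Pr}_0\big[\mathcal E_A(\pi,W),\ x'\in\mathcal H\big]
\le2^{1-\Delta}\ell\;{\Pr}_0\big[\mathcal E_A(\pi,W)\big].$$
Sum over $W$, using disjointness, and then over $\pi$. The total is at most $2^{rS+1-\Delta}\ell$, which is $o(1)$ by (3). The remaining cases, in which the execution is not regular or $|R_A|>n^2$, have probability at most $\beta+o(1)$. □

**Theorem 4.8** *There is a constant $C$ such that, for all large $n$ and all $k\ge1$, every randomized algorithm that solves* DEFINITENESS *with probability at least $2/3$ and at most $kn^2$ reads uses at least $n^2/(\log n)^{Ck^2}$ bits of memory.*

**Proof:** A majority vote over a constant number of runs reduces the error probability to $\beta$. This changes the number of reads and the memory by at most a constant factor. So it suffices to refute the assumption $S\le\alpha^4n^2$ of Section 4.2.

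Call a view *good* if, given that view, each of $x$ and $y$ is heavy with probability at most $1/2$. By Lemma 4.7 and Markov's inequality, the view is good with probability at least $1-8\beta$.

Fix a good view, and condition further on neither string being heavy. By Lemma 4.6, this event has probability at least $1/4$, and the two strings remain independent. Each now takes every value with probability at most $2^{\Delta+1-t}$. Such a distribution is a mixture of uniform distributions on sets of size $2^{t-\Delta-1}\ge2^{(1-c_0)t}$. By Fact 3.1, the pair is therefore far with probability at least $c_0/4$ given any good view.

The pair is near with probability at least $0.09$, so the algorithm answers "positive" with probability at least $0.09-2\beta$. The answer is determined by the view. Hence the algorithm errs with probability at least
$$(0.09-10\beta)\,\frac{c_0}4>2\beta ,$$
a contradiction. □

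## 5 Multi-Dimensional Scaling

In this section $n$ is again the number of objects. Put $b=\lfloor n/6\rfloor$, and let $H$ be a $2b\times2b$ input of DEFINITENESS. Then $|\lambda_{\min}(H)|\ge\theta$, where $\theta=n^{-72}$. Recall that $\varepsilon=n^{-150}$.

In both reductions, every dissimilarity depends on at most one entry of $H$. We run the MDS algorithm, keep its final state, and make one more scan to evaluate its output. The scan costs $O(n^2)$ reads and $O(\log n)$ further bits for a running sum. Both costs are absorbed by the constant $C$ in Theorem 4.8.

### 5.1 Classical MDS

Since $4I-H$ is positive definite, it is the Gram matrix of some vectors $q_1,\dots,q_{2b}$. Take $n$ orthonormal vectors $e_1,\dots,e_n$ orthogonal to them. The objects are the $4b$ points
$$\pm q_i+\sqrt{1+H_{ii}}\;e_i\qquad(1\le i\le2b),$$
together with $n-4b$ points $\sqrt5\,e_i$ for unused indices $i$.

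All these points have squared norm $5$. Their squared distances are $10\pm2H_{ij}$ for points with distinct indices $i,j\le2b$, and $16-4H_{ii}$ for the two points with index $i$. All other squared distances equal $10$.

**Lemma 5.1** *For these objects, $\lambda_{\max}(G)=8-2\lambda_{\min}(H)$.*

**Proof:** We have $G=JG_0J$, where $G_0$ is the Gram matrix of the points. Consider the vectors that take opposite values on the two points of each pair and vanish on the additional points. They form a subspace that is orthogonal to $\mathbf 1$ and invariant under $G_0$. On it, $G$ acts as $2(4I-H)$, whose eigenvalues are at least $6$. On the orthogonal complement, $G_0$ has eigenvalues $2(1+H_{ii})$ and $5$, so $G$ has norm at most $5$ there. □

If $\lambda_{\min}(H)$ is positive, every unit vector has $x^TGx\le8-2\theta$. If it is negative, a correct output, scaled to unit length, has $x^TGx\ge(1-\varepsilon)(8+2\theta)\ge8+\theta$. One scan evaluates $x^TGx$ accurately enough to separate the two cases. This yields the following result.

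**Theorem 5.2** *There is a constant $C$ such that the following holds for all large $n$ and all $k\ge1$. Suppose that a randomized algorithm makes at most $kn^2$ evaluations and, with probability at least $2/3$, returns a vector $x\ne0$ with*
$$x^TGx\ge(1-n^{-150})\,\lambda_{\max}(G)\,|x|^2 .$$
*Then it uses at least $n^2/(\log n)^{Ck^2}$ bits of memory. This holds even if it is required to succeed only on Euclidean dissimilarities whose squares are $O(\log n)$-bit rationals.*

### 5.2 Least-squares MDS

Here $H$ plays the role of an equilibrium stress, in the sense of rigidity theory [10], on $n$ equally spaced points of a line. Let $a=(1,-2,1)^T$ and $u=(1,2,\dots,n)^T$. Let $\Omega$ be $\frac18H\otimes aa^T$, padded with zeros to order $n$. Then $\Omega\mathbf 1=\Omega u=0$ and $|\Omega_{ij}|\le1/2$. Define
$$\delta_{i,j}=|i-j|\,(1+\Omega_{ij}).$$
Let $E_0$ be the error of the embedding that puts object $i$ at position $i$ on a line. Then $E_0\le n^4/8$.

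**Lemma 5.3** *Let $d\ge2$. If $\lambda_{\min}(H)>0$, every embedding in $\mathbb R^d$ has $E\ge E_0$. If $\lambda_{\min}(H)\le-\theta$, some embedding has $E\le E_0-\theta^2/(8n)$.*

**Proof:** Let $P$ be the $n\times d$ matrix of coordinates, and put $d_{ij}=|p_i-p_j|$ and $l_{ij}=|i-j|$. Expanding the squares gives
$$(d_{ij}-\delta_{i,j})^2-(l_{ij}-\delta_{i,j})^2=-\Omega_{ij}(d_{ij}^2-l_{ij}^2)+(1+\Omega_{ij})(d_{ij}-l_{ij})^2 .$$
Summing over the pairs and using $\Omega\mathbf 1=\Omega u=0$, we obtain
$$E-E_0=\operatorname{tr}(P^T\Omega P)+\sum_{i<j}(1+\Omega_{ij})(d_{ij}-l_{ij})^2 . \tag{5}$$
If $H$ is positive definite, both terms are nonnegative.

Otherwise $\Omega$ has a unit eigenvector $v$ with eigenvalue at most $-\frac34\theta$. Take $p_i=(i,sv_i,0,\dots,0)$. Then $0\le d_{ij}-l_{ij}\le s^2(v_i-v_j)^2/2$, and
$$\sum_{i<j}(v_i-v_j)^4\le2\sum_{i<j}(v_i-v_j)^2\le2n .$$
So (5) is at most $-\frac34\theta s^2+ns^4$. Choose $s^2=\theta/(2n)$. □

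Since $\varepsilon E_0\le\theta^2/(16n)$, a correct output has $E-E_0\le-\theta^2/(16n)$ when $\lambda_{\min}(H)$ is negative. When it is positive, every output has $E-E_0\ge0$. One scan evaluates $E-E_0$ accurately enough to separate the two cases.

**Theorem 5.4** *There is a constant $C$ such that the following holds for every fixed $d\ge2$, all large $n$ and all $k\ge1$. Suppose that a randomized algorithm makes at most $kn^2$ evaluations and, with probability at least $2/3$, returns an embedding in $\mathbb R^d$ whose least-squares error is at most $1+n^{-150}$ times the minimum. Then it uses at least $n^2/(\log n)^{Ck^2}$ bits of memory. This holds even if it is required to succeed only on positive dissimilarities that are $O(\log n)$-bit rationals.*

Solving these bounds for $k$ gives the tradeoff in terms of time.

**Corollary 5.5** *Fix $\eta>0$. For each of the tasks in Theorems 4.8, 5.2 and 5.4, every randomized algorithm with at most $n^{2-\eta}$ bits of memory makes $\Omega(n^2\sqrt{\log n/\log\log n})$ evaluations in the worst case. In particular, this applies to every linear-space algorithm.*

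## 6 Conclusions and Future Work

At inverse polynomial accuracy, the large memory of MDS is not an artifact of its implementations. An algorithm that makes $O(n^2)$ evaluations must keep, up to a polylogarithmic factor, as many bits as the dissimilarity matrix has. This holds however it orders its evaluations and however much it computes between them.

Several questions remain. The true cost of linear space may be polynomially larger than $n^2$, but proving this would go well beyond known techniques for branching programs. Our hard inputs have very small eigenvalue gaps, and we do not know whether a similar bound holds for classical MDS with a constant gap or at constant accuracy. Finally, our results concern the two MDS objectives. They leave open the corresponding tradeoff for the low-distortion embeddings asked for in [4].
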